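# The best order of diffusion approximations of stochastic gradient descent in dimension one: a barrier and the impact of the batch size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diffusions are known to approximate stochastic gradient descent with weak order 2, also under a learning rate schedule. We ask which order can be reached if the coefficients may depend arbitrarily on time, state and step size. We treat one-dimensional problems with smooth losses and gradient noise that is bounded and non-degenerate at each point. The error is maximized over all steps, and one equation has to serve an interval of initial values. We prove that the best order is finite and that, for large batch sizes $B$, it lies between $cB/\log^2B$ and $CB$. For additive, uniformly distributed noise it equals $B+o(B)$. The upper bound holds for all continuous strong Markov processes. The lower bound is attained by changing only the drift of the usual approximation.

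**Keywords.** Stochastic gradient descent; weak approximation; order barrier; batch size; total positivity; Appell polynomials.

## Introduction

Let a real parameter be trained by stochastic gradient descent (SGD) with mini-batches of size $B$,

$$\chi^h_{n+1}=\chi^h_n+\frac{hu_{nh}}{B}\sum_{i=1}^B H_{\gamma(n,i)}(\chi^h_n),\qquad \chi_0^h=x. \tag{0.1}$$

Here the samples $\gamma(n,i)$ are independent copies of a random variable $\gamma$, the function $-H_r$ is the derivative of the loss of sample $r$, and $u$ is a learning rate schedule. Write $\bar H(x)$ and $\Sigma(x)$ for the mean and variance of $H_\gamma(x)$.

Ankirchner and Perko [1] compare SGD with time-inhomogeneous equations, which in our setting read

$$dX^h_t=\big(u_t\bar H(X^h_t)+v^h_t(X^h_t)\big)\,dt+u_t\sqrt{h\Sigma(X^h_t)/B}\;dW_t. \tag{0.2}$$

The choice $v^h=0$ has weak order 1. By [1, Theorem 1.4], the correction $v^h_t=-\frac h2(u_t^2\bar H'\bar H+\dot u_t\bar H)$ gives

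$$\max_{n\le T/h}\big|\mathbb Eg(\chi^h_n)-\mathbb Eg(X^h_{nh})\big|=\mathcal O(h^2) \tag{0.3}$$

for smooth $g$. The framework of [1] allows any drift depending on $t$ and $h$. How far can the exponent in (0.3) be raised by using this freedom, or by changing the diffusion coefficient as well?

Our first result is an obstruction that needs no regularity of the coefficients. An exponent larger than $p$ is possible only if the $p$-th Appell polynomial of the mini-batch gradient has only real zeros. Our second result deduces that the exponent is at most $CB$. Our third result shows that this is nearly sharp: for large $B$, a smooth drift correction in (0.2) achieves the exponent $\lfloor cB/\log^2B\rfloor$. If the noise has a density that is bounded above and below on an interval, the logarithm can be dropped. We also give a least squares problem with ten data points for which no diffusion improves the order of the local error obtained in [1].

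Second order approximations for constant learning rates are due to Li, Tai and E [10]; see also Hu et al. [6]. Perko [12] treats general time-dependent one-step methods, again up to order 2.

Shardlow [15], for the Euler scheme, and Li, Shen, Zhang and He [11, Section 3.3], for SGD, observe that matching power series in $h$ breaks down at higher orders. Such arguments concern coefficients with an expansion in $h$. Theorem 1.3 shows that they give no barrier for general coefficients. We know of no earlier barrier for SGD that covers all diffusions.

The proof of the obstruction rests on the theorem of Karlin and McGregor [8]. Its use of polynomials is a local, finite-degree version of Schoenberg's argument for Pólya frequency functions [14]. For finite state spaces, Frydman and Singer [4] relate total positivity to embedding problems. Our analysis of zeros follows the idea of finite free cumulants of Arizmendi and Perales [2], which Campbell [3] applies to Appell polynomials. The construction uses the subdivision scheme of Lane and Riesenfeld [9] and an equal-weight quadrature. The use of total variation and Bernstein's inequality for such quadratures is taken from Kane [7] and Gilboa and Peled [5]. We prove a version with smooth dependence on a parameter.

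## 1 Main results

Fix $T>0$ and a compact interval $I$ of initial values with non-empty interior. Let $\Gamma$ be the space of samples and let $H:\Gamma\times\mathbb R\to\mathbb R$ be measurable. We write $G^\infty$ for the smooth functions whose derivatives of all orders grow at most polynomially.

**Assumption (A1)** *The schedule $u:[0,T]\to(0,1]$ is smooth.*

**Assumption (A2)** *There is a constant $C_H$ with $|H_r(x)|\le C_H(1+|x|)$ for all $r,x$. Each $H_r$ is smooth, and each derivative is locally bounded, uniformly in $r$.*

**Assumption (A3)** *The functions $\bar H$ and $\sqrt\Sigma$ are Lipschitz continuous, and $\Sigma>0$.*

By a *diffusion* we mean a real-valued, possibly time-inhomogeneous process with continuous paths and a Borel transition function, which is strong Markov for its right-continuous filtration. This includes every non-exploding SDE with locally bounded Borel coefficients that is weakly well-posed from each starting time and point. The transition function is the same for all initial values.

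For a family $(X^h)_{h\in(0,1)}$ of diffusions put

$$e^h_n(x,g)=\big|\mathbb Eg(\chi^h_n)-\mathbb Eg(X^h_{nh})\big|,\qquad \chi_0^h=X_0^h=x.$$

The family has *order* $\alpha$ if

$$\max_{1\le n\le T/h}e^h_n(x,g)=\mathcal O(h^\alpha)\quad\text{as }h\downarrow0,\text{ for all }x\in I,\ g\in C_c^\infty(\mathbb R).$$

No uniformity in $x$ or $g$ is required. Let $\alpha^*(B)$ be the supremum of the orders of all families of diffusions.

The family has *strict order* $\alpha$ if the same estimate holds for $e_n^h(x,g)/(nh)$. Strict order $\alpha$ implies order $\alpha$. The proof of (0.3) in [1] adds up $n$ local errors of size $h^3$, so it yields strict order 2.

### An order barrier

Let $S^x_m$ be a sum of $m$ independent copies of $H_\gamma(x)$. Its *Appell polynomial* $A^x_{p,m}$ is the unique polynomial satisfying

$$\mathbb EA^x_{p,m}(y+S^x_m)=y^p,\qquad y\in\mathbb R.$$

It is monic of degree $p$.

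**Theorem 1.1.** *Assume (A1) and (A2). Fix $n\ge1$, and suppose that a family of diffusions satisfies*

$$e^h_n(x,g)=\mathcal O(h^\alpha)\quad\text{for all }x\in I,\ g\in C_c^\infty(\mathbb R). \tag{1.1}$$

*Then $A^x_{p,nB}$ has only real zeros for every integer $1\le p<\alpha$ and every $x\in I$.*

**Theorem 1.2.** *Assume (A1), (A2) and (A3). There is a constant $C$, independent of $n$, $B$ and $u$, such that (1.1) implies $\alpha\le CnB$. In particular,*

$$\alpha^*(B)\le CB\qquad\text{for all }B\ge1.$$

### A drift correction of almost optimal order

In Section 2 we fix a compact interval $J$ that depends only on $I$, $T$ and $C_H$. The following assumption is optional.

**Assumption (A4)** *There is $c_0>0$ such that, for each $x\in J$, the law of $H_\gamma(x)$ is concentrated on an interval and has there a density with values in $[c_0,1/c_0]$.*

**Theorem 1.3.** *Assume (A1), (A2) and (A3). There are $c>0$ and $B_0$ such that the following holds for $B\ge B_0$ and $p=\lfloor cB/\log^2B\rfloor$. There exist $v^h\in C_c^\infty((0,T)\times\mathbb R)$ such that, for every $g\in G^\infty$, the solutions of (0.2) satisfy*

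$$\sup_{x\in I}e^h_n(x,g)\le C_{g,B}\,nh^{p+1},\qquad 1\le n\le T/h, \tag{1.2}$$

*for all small $h$. Under (A4) the same holds with $p=\lfloor cB\rfloor$.*

### Consequences

The noise is *additive* if $H_r(x)-\bar H(x)$ does not depend on $x$. An example is given by the losses $\frac12(x-z_r)^2$ with bounded data $z_r$. Both corollaries assume (A1), (A2) and (A3).

#### The best order can be asymptotically equal to the batch size

**Corollary 1.4.** *If the noise is additive and uniformly distributed on an interval, then $\alpha^*(B)\ge B-1$ for all $B\ge2$, and $\alpha^*(B)/B\to1$ as $B\to\infty$.*

#### Skewed noise makes strict order two optimal

**Corollary 1.5.** *Let $s(x)$ and $k(x)$ be the skewness and the excess kurtosis of $H_\gamma(x)$.*

*(i) Let $p\ge3$ be an integer. If a family of diffusions has order larger than $p$, or strict order larger than $p-1$, then*

$$3(p-2)s(x)^2-2(p-3)k(x)\le12B\qquad\text{for all }x\in I. \tag{1.3}$$

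*(ii) Let the noise be additive. If $|s|\le2\sqrt B$, then a family of the form (0.2) has strict order 3. If $|s|>2\sqrt B$, then the largest strict order of any family of diffusions is exactly 2.*

For example, take the losses $\frac12(x-z_r)^2$ with $z_1=\dots=z_9=0$ and $z_{10}=1$, sampled uniformly. Then $s=8/3$. For $B=1$, no family of diffusions has strict order above 2 or order above 3. For $B=2$, strict order 3 is attainable. More generally, two-point laws have $k=s^2-2$, so for them (1.3) gives $\alpha^*(B)\le3B+4$.

**Remark 1.6.** The results have the following limits.

- The barrier is one-dimensional.
- It uses that (0.3) includes early steps. By Theorem 1.2 it survives the removal of any fixed number of steps, but we claim no barrier for the error at the terminal time alone.
- The drifts $v^h$ are not bounded uniformly in $h$. They are not proposed as practical models.
- We do not know whether the factor $\log^2B$ is needed without (A4), for instance for finite data sets.

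## 2 Approximating Markov chains by changing the drift

For $C_Hh\le\frac12$, one step of (0.1) multiplies $1+|\chi|$ by a factor in $[e^{-2C_Hh},e^{C_Hh}]$. We can therefore choose the following objects independently of $B$ and $h$:

- a function $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$ that equals 1 on a neighborhood of all points SGD can reach from $I$ by time $T$;
- a compact interval $J_1$ such that SGD, started outside $J_1$ at any step, does not meet $\operatorname{supp}\zeta$ by time $T$.

Let $J=J_1+[-1,1]$ and $J'=J+[-1,1]$. Fix a bounded open interval $O\supset J'$.

A *grid* is a finite set $\mathcal G\subset J$ containing the endpoints of $J$. The *rounding* $R_{\mathcal G}$ is the Markov kernel that sends $(1-\lambda)y+\lambda y'$, for neighbors $y<y'$ in $\mathcal G$ and $\lambda\in[0,1]$, to $y'$ with probability $\lambda$ and to $y$ otherwise. A kernel on $J$ is *elementary* if it is a finite composition of roundings and continuous non-decreasing maps $J\to J$. We extend it to $J'$ by first projecting onto $J$. Products of kernels are read from left to right.

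We write $Q_j\to Q$ on a compact set $K$ if $Q_j(x_j,\cdot)\to Q(x,\cdot)$ weakly whenever $x_j\to x$ in $K$. For weakly continuous $Q$ this is uniform convergence in the Prokhorov metric, so diagonal arguments apply. If also $Q_j'\to Q'$ on a neighborhood of the points that $Q$ can reach, then $Q_jQ_j'\to QQ'$ on $K$, by the Skorokhod representation theorem.

Let $P^v_{s,t}$ be the transition kernel of (0.2) with correction $v$, and put $P_{s,t}=P^0_{s,t}$.

**Proposition 2.1.** *Fix $h$ and $0\le s<t\le T$. For each elementary kernel $Q$ there are $v_j\in C_c^\infty((s,t)\times O)$ with $P^{v_j}_{s,t}\to Q$ on $J'$.*

*Proof.* **Step 1: monotone maps.** Let $\phi$ be smooth, with $\phi'>0$, and equal to the identity outside a compact subset of $O$. Let $\lambda(\tau)$ increase smoothly from 0 to 1 during a short time window, and be constant near its ends. Put

$$\phi_\tau=\mathrm{id}+\lambda(\tau)(\phi-\mathrm{id}),\qquad v_\tau=(\partial_\tau\phi_\tau)\circ\phi_\tau^{-1}.$$

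In Itô's formula for $\phi_\tau^{-1}(X_\tau)$, the time derivative cancels the term containing $v$. The remaining coefficients grow linearly, uniformly in the length of the window. As the window shrinks, its transition kernel therefore converges to the map $\phi$ on every compact set.

By mollifying $(1-\delta)\phi+\delta\,\mathrm{id}$ with an even mollifier, we extend this approximation to continuous non-decreasing $\phi$ that equal the identity outside a compact subset of $O$. Every continuous non-decreasing map $J'\to J$ has an extension of this kind. Consequently, for such maps and $s=t_0<\dots<t_m=t$, each kernel

$$\phi_0P_{t_0,t_1}\phi_1\cdots P_{t_{m-1},t_m}\phi_m \tag{2.1}$$

is a limit of kernels $P^v_{s,t}$.

**Step 2: rounding.** Let $\mathcal G=\{y_0<\dots<y_l\}$ and $\epsilon=(t-s)/m$. Let $c_j$ be the midpoint of $[y_{j-1},y_j]$, and let $\sigma_j>0$ be the diffusion coefficient of (0.2) at $(s,c_j)$. With $\Phi$ the standard normal distribution function, define $\psi_\epsilon((1-\lambda)y_{j-1}+\lambda y_j)$ as the projection of

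$$c_j+\sqrt\epsilon\,\sigma_j\Phi^{-1}(\lambda)$$

onto $[y_{j-1},y_j]$. This map is continuous and non-decreasing, and it fixes the grid points. Let $\beta_\epsilon$ map $J'$ to the nearest grid point, except on the intervals $[c_j-\epsilon,c_j+\epsilon]$, where it interpolates linearly.

Consider (2.1) with equidistant times, $\phi_0=\psi_\epsilon$ and $\phi_1=\dots=\phi_m=\beta_\epsilon$. Start at $(1-\lambda)y_{j-1}+\lambda y_j$ with $0<\lambda<1$. Just before the first application of $\beta_\epsilon$, the variable $(X-c_j)/(\sqrt\epsilon\sigma_j)$ converges in law to $N(\Phi^{-1}(\lambda),1)$. So $\beta_\epsilon$ produces $y_j$ and $y_{j-1}$ with limiting probabilities $\lambda$ and $1-\lambda$.

A round that starts at a grid point fails to return to it with probability $\mathcal O(\epsilon^2)$, by the fourth moment bound for SDE increments. There are $\mathcal O(1/\epsilon)$ rounds. Thus the kernels converge to $R_{\mathcal G}$ for each starting point. Inserting a continuous non-decreasing map $\phi:J'\to J$ at the beginning gives the pointwise limit $\phi R_{\mathcal G}$ on $J'$.

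All these kernels preserve non-decreasing test functions, by the comparison theorem for SDEs. Monotone functions that converge pointwise on $J'$ to a continuous function converge uniformly. Hence the convergence holds on $J'$ in the sense defined above.

**Step 3.** The map $\phi$ is the limit of $\phi R_{\mathcal G}$ as the mesh tends to zero. A finite composition is obtained by assigning a subinterval of $[s,t]$ to each factor. This is allowed because each factor takes values in $J\subset\operatorname{int}J'$. □

Write $\mathsf S_kf(x)=\mathbb E[f(\chi^h_{k+1})\mid\chi^h_k=x]$.

**Proposition 2.2.** *Suppose that for all small $h$ and all $k<\lfloor T/h\rfloor$ there are elementary kernels $Q_k$ with*

$$\sup_J|Q_kf-\mathsf S_kf|\le Ch^{p+1}\|f\|_{C^{p+1}} \tag{2.2}$$

*for all smooth $f$ supported in $J_1$, where $C$ does not depend on $h,k,f$. Then there are $v^h\in C_c^\infty((0,T)\times O)$ for which (1.2) holds.*

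*Proof.* Let $Y$ be the chain on $J$ with kernels $Q_k$, started at $x\in I$. Fix $n$ and put $f_k=\mathsf S_k\cdots\mathsf S_{n-1}(\zeta g)$. These functions are supported in $J_1$. On compact sets each SGD step is $\mathrm{id}+\mathcal O(h)$ in $C^{p+1}$. The chain rule and the discrete Gronwall inequality therefore bound $\|f_k\|_{C^{p+1}}$ uniformly in $k,n,h$. Thus

$$\big|\mathbb E(\zeta g)(Y_n)-\mathbb Eg(\chi_n^h)\big|=\Big|\sum_{k<n}\mathbb E\big[(Q_k-\mathsf S_k)f_{k+1}(Y_k)\big]\Big|\le C_gnh^{p+1}.$$

The choice $g=1$ gives $\mathbb E(1-\zeta)(Y_n)\le Cnh^{p+1}$. Since $g$ is bounded on $J$, we may remove $\zeta$ from the last display.

Every moment of the solution of (0.2) is bounded uniformly in $h$, $t$, $x\in I$ and $v\in C_c^\infty((0,T)\times O)$. To see this, apply Itô's formula and Gronwall's inequality to $1+\operatorname{dist}(\cdot,O)^{2m}$ with $m\ge2$. Its derivative vanishes wherever $v\neq0$.

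For fixed $h$, apply Proposition 2.1 on each interval $[kh,(k+1)h]$. The moment bounds turn weak convergence into convergence in the quadratic Wasserstein distance. So we can choose $v^h$ such that this distance between $X^h_{nh}$ and $Y_n$ is at most $h^{p+1}$, for all $x\in I$ and $n\le T/h$. Since $g'$ grows polynomially, the Cauchy–Schwarz inequality gives $|\mathbb Eg(X^h_{nh})-\mathbb Eg(Y_n)|\le C_gh^{p+1}$. □

## 3 Proof of the order barrier

*Proof of Theorem 1.1.* On polynomials of degree at most $p$ define

$$\mathcal S_xQ(y)=\mathbb EQ(y+S^x_{nB}).$$

This operator is triangular with unit diagonal and depends continuously on $x$. We have $A^x_{p,nB}=\mathcal S_x^{-1}y^p$. Suppose this polynomial has a non-real zero for some $x\in I$. Then it has one for all $x$ in a non-degenerate closed interval $I'\subset I$.

Let $E_m$ be the set of $x\in I'$ such that $e^h_n(x,g)\le mh^\alpha$ for all $h\le1/m$ and for each of the functions $g(z)=\zeta(z)z^j$, $0\le j\le p$. These sets cover $I'$. By Baire's theorem, some $E_m$ is dense in an open interval. Fix a point $x_*$ of that interval.

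For small $\delta>0$ put

$$Q(y)=\prod_{i=1}^p(y-i\delta),\qquad R=\mathcal S_{x_*}^{-1}Q.$$

The polynomial $R$ is close to $A^{x_*}_{p,nB}$, so it has at most $p-2$ real zeros. On the other hand, $Q$ alternates strictly in sign at the points $y_i=(i+\frac12)\delta$, $0\le i\le p$.

Let $\Delta=hu_0/B$ and

$$g^h(z)=\zeta(z)\,R\big((z-x_*)/\Delta\big).$$

Choose $x_i^h\in E_m$ with $(x_i^h-x_*)/\Delta\to y_i$. The function $g^h$ is a linear combination of the functions $\zeta(z)z^j$ with coefficients $\mathcal O(h^{-p})$. Hence $e^h_n(x_i^h,g^h)=\mathcal O(h^{\alpha-p})\to0$.

For SGD started at $x_i^h$, the variables $(\chi_n^h-x_*)/\Delta$ are uniformly bounded and converge in law to $y_i+S^{x_*}_{nB}$. It follows that

$$\mathbb E\big[g^h(X^h_{nh})\mid X_0^h=x_i^h\big]\longrightarrow\mathcal S_{x_*}R(y_i)=Q(y_i).$$

For small $h$, these $p+1$ expectations therefore have $p$ sign changes. But $g^h$ has at most $p-2$ sign changes. This contradicts Lemma 7.1 in the Appendix. □

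## 4 Proof of the linear upper bound

Let $\xi$ be bounded, centered and non-constant. Write $K(z)=\log\mathbb Ee^{z\xi}=\sum_{j\ge2}\kappa_jz^j/j!$ near 0. The Appell polynomial of a sum of $m$ independent copies of $\xi$ is

$$A_{p,m}=e^{-mK(D)}y^p,\qquad D=\frac d{dy}.$$

Centering and rescaling $\xi$ do not affect whether its zeros are real.

**Lemma 4.1.** *Consider the pairs $(p,m)$ for which $A_{p,m}$ has only real zeros.*

*(i) The ratio $p/m$ is bounded on these pairs.*

*(ii) If $\xi$ is uniform on $[-1,1]$, then $\limsup p/m\le1$ along any sequence of these pairs with $m\to\infty$.*

*Proof.* Put $A=A_{p,m}$, $\tau=m/p$ and $c_j=\kappa_j/(j-1)!$. The rule $f(D)y=yf(D)+f'(D)$ gives

$$pA=(y-mK'(D))DA.$$

Let $\nu$ be the empirical distribution of the zeros of $A$ divided by $p$, with moments $\mu_k$. Its Cauchy transform is

$$G(z)=\int\frac{\nu(dy)}{z-y}=\frac{A'(pz)}{A(pz)}=\sum_{k\ge0}\mu_kz^{-k-1}.$$

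The functions $G_j(z)=A^{(j)}(pz)/A(pz)$ satisfy $G_{j+1}=GG_j+p^{-1}G_j'$, and the differential equation becomes

$$zG=1+\tau\sum_{j\ge2}c_jG_j. \tag{4.1}$$

We have $G_j=\mathcal O(z^{-j})$. The coefficient of $z^{-k}$ in $G_j$ is a polynomial in $1/p,\mu_1,\dots,\mu_{k-j}$. Replacing $1/p$ by 0 turns it into the corresponding coefficient of $G^j$. Comparing coefficients in (4.1) shows, by induction, that $\mu_1=0$ and

$$\mu_k=\tau\,\Pi_k(\tau,1/p),\qquad \Pi_k(0,0)=c_k,\qquad k\ge2, \tag{4.2}$$

where the polynomials $\Pi_k$ depend only on $\xi$.

(i) Suppose that $\tau\to0$ along a sequence of pairs. Then $p\to\infty$. By (4.2), the $k$-th moment of the positive measure $\tau^{-1}y^2\nu(dy)$ tends to $c_{k+2}$. A subsequence converges weakly to a positive measure $\rho$ with these moments. As $K$ is analytic at 0, we have $|c_k|\le C^k$, so $\rho$ has compact support. For large $|z|$,

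$$\int\frac{\rho(dy)}{z-y}=K'(1/z)=\frac{\mathbb E\xi e^{\xi/z}}{\mathbb Ee^{\xi/z}}.$$

By analytic continuation the outer terms agree for all non-real $z$. The right-hand side is holomorphic near every real $z\neq0$, and real there. By Stieltjes inversion, $\rho$ is concentrated at 0. Thus $K$ is quadratic and $\xi$ is Gaussian, which is impossible.

(ii) Otherwise, by (i), there is a sequence of pairs with $p\to\infty$ and $\tau\to\tau_0\in(0,1)$. By (4.2), a subsequence of the measures $\nu$ converges, together with all moments, to a probability measure $\nu_0$. Its moment series $G_0$ solves $G_0=z^{-1}(1+\tau_0G_0K'(G_0))$. This equation has a unique formal solution, which converges for large $|z|$ by the implicit function theorem. So $\nu_0$ has compact support and $G_0$ is its Cauchy transform.

Since $K'(w)=\coth w-1/w$, for small $w\neq0$ we have

$$G_0(F(w))=w,\qquad F(w)=\tau_0\coth w+\frac{1-\tau_0}{w}. \tag{4.3}$$

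Now

$$\operatorname{Im}F(t-is)=\frac{\tau_0\sin2s}{\cosh2t-\cos2s}+\frac{(1-\tau_0)s}{t^2+s^2}.$$

This is positive on the strips $0<s<\pi/2$ and $\pi<s<3\pi/2$. For large $t_0$ it is also positive on $\{t>t_0,\ \pi/4<s<5\pi/4\}$. The union of these three sets is connected, and $G_0$ is holomorphic in the upper half-plane. So (4.3) holds on the whole union.

Take $w=-is$ with $s\downarrow\pi$. Then $F(w)\to i\infty$, and hence $G_0(F(w))\to0$. But $w\to-i\pi$, a contradiction. □

*Proof of Theorem 1.2.* Fix $x\in I$ and let $\xi=H_\gamma(x)-\bar H(x)$. We may assume $\alpha>1$. Apply Theorem 1.1 with $p=\lceil\alpha\rceil-1$. Lemma 4.1(i) gives $\alpha\le p+1\le C'nB+1$. □

## 5 Proof of the high order approximation

We imitate an SGD step by first moving onto a lattice and then making Bernoulli steps on it. Throughout,

$$V=U_0+\dots+U_p-1,$$

where the $U_i$ are independent and uniform on $[0,1]$. Let $\kappa_j(q)$ be the $j$-th cumulant of a Bernoulli variable $\operatorname{Ber}(q)$. Since $\kappa_1=q$ and $\kappa_{j+1}=q(1-q)\kappa_j'$, it is a polynomial of degree exactly $j$. For $j\ge2$ it vanishes at 0 and 1.

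### 5.1 Reduction to a moment problem

**Lemma 5.1.** *Let $p,m\ge1$. There is a finite composition of translations and roundings to dyadic lattices that takes each $x\in\mathbb R$ into $\mathbb Z$, stays within distance $p+1$ of $x$, and whose increment has the same first $p$ moments as $V$, up to an error $C_p2^{-m}$.*

*Proof.* First round to $2^{-m}\mathbb Z$. Then carry out the following stage for $j=m,\dots,1$. Repeat $p-1$ times a translation by $2^{-j-1}$ followed by a rounding to $2^{-j}\mathbb Z$. Afterwards round to $2^{-j+1}\mathbb Z$.

In units of $2^{-j}$, stage $j$ sends an integer $y$ to the even integer $z$ with probability

$$2^{-p}\binom{p+1}{z-y+1}.$$

So its increment is $N-1$, where $N$ is binomial with parameters $p+1$ and $\frac12$, conditioned on its parity. The conditioning does not change the first $p$ moments, because

$$\sum_i(-1)^i\binom{p+1}{i}i^l=0,\qquad0\le l\le p.$$

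This holds whatever the past. Hence the total increment of all stages has the same first $p$ moments as $\sum_{j=1}^m2^{-j}(N_j-1)$, with independent unconditioned $N_j$. By binary expansion, the corresponding infinite sum has the law of $V$. Its tail and the initial rounding are both $\mathcal O(2^{-m})$. Finally, stage $j$ moves the point by at most $p2^{-j}$. □

**Proposition 5.2.** *Let $p\ge1$ and $L>0$. Let $a:J\to\mathbb R$ and $q_1,\dots,q_N:J\to[0,1]$ be smooth. Suppose that for each $x\in J$ the variables*

$$S^x_B/L\qquad\text{and}\qquad a(x)+V+\sum_{i=1}^N\operatorname{Ber}(q_i(x)), \tag{5.1}$$

*with independent summands, have the same first $p$ moments. Suppose also that either $N=0$, or $q_1,\dots,q_p$ are distinct constants in $(0,1)$. Then (2.2) holds for suitable elementary kernels.*

*Proof.* Put $\Delta=hu_{kh}L/B$, so that the SGD increment is $\Delta S^x_B/L$. Extend all functions smoothly beyond $J$. Set

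$$q_i^\Delta=q_i+\sum_{l=1}^{p-1}\Delta^lq_{i,l}\quad(i\le p),\qquad q_i^\Delta=q_i\quad(i>p),$$

with smooth functions $q_{i,l}$ to be chosen. For small $\Delta$ these take values in $[0,1]$ on $J$.

Consider an auxiliary step. It moves $x$ to $x+\Delta(a(x)+V)$. Then, for $i=1,\dots,N$, it moves the current point $y$ to $y+\Delta$ with probability $q_i^\Delta(y)$. The $j$-th moment of its increment divided by $\Delta$ is

$$\mathbb E\sum_{\omega\in\{0,1\}^N}Z_{N}^{\,j}\prod_{i=1}^Nb_{\omega_i}\big(q_i^\Delta(x+\Delta Z_{i-1})\big),$$

where $Z_i=a(x)+V+\omega_1+\dots+\omega_i$, $b_1(q)=q$ and $b_0(q)=1-q$. This expression is smooth in $(x,\Delta)$. At $\Delta=0$ it equals $\mathbb E(S_B^x/L)^j$ for $j\le p$. If $N=0$, it does not depend on $\Delta$.

Otherwise, for $1\le l<p$, its Taylor coefficient of $\Delta^l$ is $\sum_{i\le p}\mathcal J_{ji}(x)q_{i,l}(x)$ plus a smooth function determined by the corrections of lower order. Here $\mathcal J$ is the Jacobian of the first $p$ moments of the right-hand variable in (5.1) with respect to $q_1,\dots,q_p$. Passing from moments to cumulants multiplies $\mathcal J$ by an invertible triangular matrix and gives $(\kappa_j'(q_i))_{j,i\le p}$. This matrix is invertible, since $\deg\kappa'_j=j-1$ and the $q_i$ are distinct. We can thus choose the $q_{i,l}$ recursively so that these Taylor coefficients vanish.

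The normalized moments now agree with those of SGD up to $\mathcal O(\Delta^p)$. By Taylor's theorem, the auxiliary step satisfies the estimate in (2.2) at all points within distance $\frac12$ of $J_1$.

Next replace the addition of $\Delta V$ by the kernel of Lemma 5.1, scaled by $\Delta$, with $2^{-m}\le\Delta^p$. The Bernoulli operators $f\mapsto f+q_i^\Delta\,(f(\cdot+\Delta)-f)$ are uniformly bounded in $C^{p+1}$ on compact sets. By Taylor's theorem again, the replacement costs $\mathcal O(\Delta^{p+1})\|f\|_{C^{p+1}}$.

On $\Delta\mathbb Z$, the $i$-th Bernoulli step is the map $y\mapsto y+\Delta q_i^\Delta(y)$ followed by rounding to $\Delta\mathbb Z$. For small $h$, these maps and $x\mapsto x+\Delta a(x)$ are non-decreasing on $J$. Project all maps onto $J$, intersect all lattices with $J$, and add the endpoints of $J$ to them. The result is an elementary kernel with displacement $\mathcal O(h)$. For starting points within distance $\frac12$ of $J_1$, these boundary changes have no effect. At all other points of $J$, both terms in (2.2) vanish. □

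### 5.2 An equal-weight quadrature

Let $p\ge2$. Let $\mathcal T$ be the space of cosine polynomials of degree at most $p$ that vanish at 0 and $\pi$, with norm $\|\phi\|=\int_0^\pi|\phi'|$. Each sine coefficient of $\phi'$ is at most $\frac2\pi\|\phi\|$ in modulus. Therefore

$$|\phi(\theta)|\le p\,\|\phi\|\sin\theta,\qquad0\le\theta\le\pi. \tag{5.2}$$

Put $M=3000p$ and $\theta_i=(i-\frac12)\pi/M$ for $1\le i\le M$. Every cosine polynomial $f$ of degree less than $2M$ satisfies

$$\sum_{i=1}^Mf(\theta_i)=\frac M\pi\int_0^\pi f. \tag{5.3}$$

**Lemma 5.3.** *There is a smooth map $s$ from the open ball of radius 3 in the dual space $\mathcal T^*$ to $\mathbb R^M$ such that*

$$\sum_{i=1}^M\big(\phi(\theta_i+s_i(E))-\phi(\theta_i)\big)=E(\phi),\qquad\phi\in\mathcal T.$$

*Proof.* By the Hahn–Banach theorem, $E(\phi)=\int_0^\pi\phi'f_E$ for some $f_E$ with $\|f_E\|_\infty<3$. Near any given $E$ we can choose $f_E$ affinely in $E$, using a linear right inverse of the map $L^\infty\to\mathcal T^*$. A partition of unity then gives a smooth choice on the whole ball.

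Let $\mathsf V$ be the de la Vallée Poussin kernel recalled in the Appendix, and put $\mathsf D(\theta,\vartheta)=\mathsf V(\theta-\vartheta)-\mathsf V(\theta+\vartheta)$. Then $\int_0^\pi|\mathsf D(\theta,\vartheta)|\,d\vartheta\le3$, and $\mathsf D(\theta,\cdot)$ has total variation at most $12p$ over a period. By (5.3),

$$\frac\pi M\sum_j\phi'(\theta_j)\mathsf D(\theta_j,\vartheta)=\int_0^\pi\phi'(\theta)\mathsf D(\theta,\vartheta)\,d\theta=\phi'(\vartheta),\qquad\vartheta\in\mathbb R. \tag{5.4}$$

On the cube $|s|_\infty\le\delta:=18\pi/M$ define

$$\Theta(s)_j=\frac\pi M\Big[\int_0^\pi\mathsf D(\theta_j,\vartheta)f_E(\vartheta)\,d\vartheta-\sum_i\int_0^{s_i}\big(\mathsf D(\theta_j,\theta_i+t)-\mathsf D(\theta_j,\theta_i)\big)\,dt\Big].$$

We have $|\Theta(0)|_\infty<\delta/2$. The intervals $[\theta_i-\delta,\theta_i+\delta]$ lie in one period and cover each point at most 37 times. So the absolute row sums of the Jacobian of $\Theta$ are at most

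$$\frac\pi M\cdot37\cdot12p<\frac12.$$

Hence $\Theta$ has a unique fixed point, which lies in the interior of the cube. It is smooth in $E$ by the implicit function theorem.

Multiply $s_j=\Theta(s)_j$ by $\phi'(\theta_j)$ and sum over $j$. By (5.4),

$$\sum_js_j\phi'(\theta_j)=E(\phi)-\sum_i\big(\phi(\theta_i+s_i)-\phi(\theta_i)-s_i\phi'(\theta_i)\big).$$

This is the claim. □

### 5.3 Solving the moment problem

*Proof of Theorem 1.3.* By Propositions 2.2 and 5.2, it suffices to match the moments in (5.1). Let $\ell=\sup\{|H_r(x)|:r\in\Gamma,\ x\in J\}$. Put $L=4\ell\log B$, or $L=4\ell$ under (A4). We take $c$ small and then $B$ large, so that $p\ge2$ and $M+1\le B$.

For $x\in J$ let $Z=H_\gamma(x)/L$, so that $|Z|\le\frac14$. Define

$$K(z)=\log\mathbb Ee^{zZ},\qquad\Psi_x(z)=BK(z)-(p+1)\log\frac{e^z-1}{z}.$$

The mean can be adjusted through $a(x)$. What we need is therefore

$$\sum_i\kappa_j(q_i(x))=\Psi_x^{(j)}(0),\qquad2\le j\le p. \tag{5.5}$$

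**Step 1: an integral in place of the sum.** For real $t$, let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to the tilted measure with density $e^{tZ}/\mathbb Ee^{tZ}$. For $|s|<2\pi$ we have $\operatorname{Re}\mathbb E_te^{isZ}\ge\cos(s/4)>0$. So $\Psi_x$ is holomorphic for $|\operatorname{Im}z|<2\pi$. On the strip $|\operatorname{Im}z|\le\pi$ we have $|K'|\le1$, and $\Psi_x'$ is bounded.

For real $z$, integrate $\Psi_x'(w)/(4\sinh^2\frac{w-z}2)$ around the boundary of this strip. The residue theorem gives

$$\Psi_x''(z)=\int_{\mathbb R}\frac{\rho_x(t)}{4\cosh^2\frac{z-t}2}\,dt,\qquad\rho_x(t)=\frac B\pi\operatorname{Im}K'(t+i\pi)-\frac{p+1}{t^2+\pi^2}.$$

In particular $|\rho_x|\le B$. The function $z\mapsto1/(4\cosh^2\frac{z-t}2)$ is the second derivative of the cumulant generating function of $\operatorname{Ber}(1/(1+e^t))$. Differentiate at $z=0$ and substitute $t=2\log\cot(\theta/2)$. This yields

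$$\Psi_x^{(j)}(0)=\int_0^\pi\kappa_j\big(\sin^2\tfrac\theta2\big)\,w_x(\theta)\,d\theta,\qquad w_x(\theta)=\frac{2\rho_x(t)}{\sin\theta}=2\rho_x(t)\cosh\tfrac t2, \tag{5.6}$$

for $j\ge2$. The functions $\kappa_j(\sin^2\frac\theta2)$, $2\le j\le p$, form a basis of $\mathcal T$. By (5.6) and (A2), the functional $\Lambda_x(\phi)=\int_0^\pi\phi\,w_x$ on $\mathcal T$ is thus smooth in $x$.

**Step 2: the weight is large away from the endpoints.** We claim that, for small $c$,

$$w_x(\theta)\ge M\qquad\text{for }x\in J,\quad B^{-3}\le\theta\le\pi-B^{-3}. \tag{5.7}$$

Let $Z'$ be an independent copy of $Z$ under the tilted measure. Since $y\sin\pi y\ge2y^2$ for $|y|\le\frac12$,

$$\operatorname{Im}K'(t+i\pi)=\frac{\mathbb E_t\big[(Z-Z')\sin\pi(Z-Z')\big]}{2\,|\mathbb E_te^{i\pi Z}|^2}\ge2\operatorname{Var}_t(Z).$$

In the range of (5.7) we have $|t|\le8\log B$. If $L=4\ell\log B$, the tilting density is then at least $e^{-4}$. So $\operatorname{Var}_t(Z)\ge e^{-4}\Sigma(x)/L^2$, and

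$$\rho_x(t)\ge c_1B/\log^2B-p,$$

where $c_1>0$ depends only on $\min_J\Sigma/\ell^2$. This gives (5.7) for $p\le cB/\log^2B$ and $c\le c_1/1501$.

Under (A4), with $L=4\ell$, the Lebesgue density of the tilted law of $Z$ is at most $C(1+|t|)$, uniformly in $x\in J$. A law with density at most $d$ has variance at least $1/(12d^2)$. Hence $\rho_x(t)\ge(c_2B-p-1)/(t^2+\pi^2)$ for some $c_2>0$. As $\cosh\frac t2\ge(t^2+\pi^2)/10$, we obtain (5.7) for $p\le cB$ and small $c$.

**Step 3: discretization.** Put $\tilde w_x=w_x-2M/\pi$ in the range of (5.7), and $\tilde w_x=1$ on the rest of $[0,\pi]$. Then $\tilde w_x\ge1$. By (5.2) and $|\rho_x|\le B$,

$$\Big|\Lambda_x(\phi)-\frac{2M}\pi\int_0^\pi\phi-\int_0^\pi\phi\,\tilde w_x\Big|\le2B^{-3}p\,(2B+M+1)\|\phi\|\le\|\phi\|.$$

Let $F_x(\theta)=\int_0^\theta\tilde w_x$, and fix an integer $N_0\ge\max_{x\in J}F_x(\pi)$. The nodes

$$\vartheta_j(x)=F_x^{-1}\big(j\wedge F_x(\pi)\big),\qquad1\le j\le N_0,$$

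are continuous in $x$. Since $\phi(0)=\phi(\pi)=0$, integration by parts gives

$$\Big|\int_0^\pi\phi\,\tilde w_x-\sum_j\phi(\vartheta_j(x))\Big|=\Big|\int_0^\pi\phi'\,(F_x-\lfloor F_x\rfloor)\Big|\le\|\phi\|.$$

Replace the $\vartheta_j$ by sufficiently close smooth functions. By (5.3), the functional

$$E_x(\phi)=\Lambda_x(\phi)-2\sum_i\phi(\theta_i)-\sum_j\phi(\vartheta_j(x))$$

then has norm less than 3, and it is smooth in $x$. Lemma 5.3 gives

$$\Lambda_x(\phi)=\sum_i\phi(\theta_i)+\sum_i\phi\big(\theta_i+s_i(E_x)\big)+\sum_j\phi(\vartheta_j(x)),\qquad\phi\in\mathcal T.$$

Let the $q_i(x)$ be the values of $\sin^2(\cdot/2)$ at these $2M+N_0$ nodes, in the order listed. They are smooth and lie in $[0,1]$. The first $p$ are distinct constants in $(0,1)$. By (5.6), they satisfy (5.5). □

## 6 Proof of the consequences

*Proof of Corollary 1.4.* Let the noise be uniform on $[-L/2,L/2]$, and put $p=B-1$. Then $S^x_B/L$ has exactly the law of

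$$B\bar H(x)/L-B/2+1+V.$$

Proposition 5.2 with $N=0$ and Proposition 2.2 give strict order $B-1$. Theorem 1.1 with $n=1$ and Lemma 4.1(ii) give $\limsup\alpha^*(B)/B\le1$. □

*Proof of Corollary 1.5.* (i) Either hypothesis gives (1.1) with $n=1$ and some $\alpha>p$. Let $\kappa_2,\kappa_3,\kappa_4$ now denote the cumulants of $S_B^x$. After centering, its Appell polynomial is

$$y^p-\binom p2\kappa_2y^{p-2}-\binom p3\kappa_3y^{p-3}+\binom p4(3\kappa_2^2-\kappa_4)y^{p-4}+\cdots.$$

By Newton's identities, the power sums $\pi_j$ of its zeros satisfy $\pi_1=0$ and

$$\frac{\pi_2}{p(p-1)}=\kappa_2,\qquad\frac{\pi_3}{p(p-1)}=\frac{p-2}2\kappa_3,\qquad\frac{\pi_4}{p(p-1)}=(2p-3)\kappa_2^2+\frac{(p-2)(p-3)}6\kappa_4.$$

The zeros $y_i$ are real by Theorem 1.1. Expanding $\sum_i(y_i^2-y_i\pi_3/\pi_2-\pi_2/p)^2\ge0$ gives $\pi_4\ge\pi_3^2/\pi_2+\pi_2^2/p$. Since $\kappa_3^2/\kappa_2^3=s^2/B$ and $\kappa_4/\kappa_2^2=k/B$, this is (1.3).

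(ii) By (i) with $p=3$, a strict order above 2 requires $|s|\le2\sqrt B$.

For the constructions, let $\mathcal E_1,\mathcal E_2$ be independent standard exponential variables and let $\lambda_1,\lambda_2\ge0$. The variable $\lambda_1(\mathcal E_1-1)-\lambda_2(\mathcal E_2-1)$ has variance $\lambda_1^2+\lambda_2^2$ and third moment $2(\lambda_1^3-\lambda_2^3)$. Its skewness therefore ranges over $[-2,2]$. The batch mean of the noise has skewness $s/\sqrt B$. So we can match its first $p=3$ moments if $|s|\le2\sqrt B$, and its first $p=2$ moments in any case.

With $\eta=hu_{kh}$, consider the step that applies $x\mapsto x+\eta(\bar H(x)-\lambda_1+\lambda_2)$, adds $\eta\lambda_1\mathcal E_1$, and subtracts $\eta\lambda_2\mathcal E_2$. By Taylor's theorem it satisfies the estimate in (2.2). Project onto $J$ after each of the three operations. This changes the value of a function supported in $J_1$ only if $\eta(\lambda_1\mathcal E_1+\lambda_2\mathcal E_2)\ge1$, which has probability $\mathcal O(e^{-c/h})$.

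It remains to make the step elementary. The first map is non-decreasing for small $h$. After it, round to an equidistant grid $y_0<\dots<y_m$ with mesh $\delta\le h^4$. For $i=0,\dots,m-1$ in this order, apply the piecewise linear map that moves $y_i$ to $y_i+\delta e^{-\delta/(\eta\lambda_1)}$ and fixes the other grid points, and then round. In law, this sweep adds $\delta\lfloor\eta\lambda_1\mathcal E_1/\delta\rfloor$, stopped at $y_m$. A sweep in the opposite direction treats $\mathcal E_2$. A sweep is omitted if its $\lambda_i$ is zero.

The resulting elementary kernel can be coupled with the projected step so that they differ by at most $3\delta$. Hence (2.2) holds, and Proposition 2.2 gives strict order $p$. □

## 7 Appendix

This section records the classical facts used above.

**The de la Vallée Poussin kernel** (see [16]). Let $\mathsf F_m(\theta)=\frac1{2\pi}\sum_{|j|<m}(1-|j|/m)e^{ij\theta}\ge0$ be the Fejér kernel, and put $\mathsf V=2\mathsf F_{2p}-\mathsf F_p$. Then $\mathsf V$ is even and has degree less than $2p$. Convolution with $\mathsf V$ fixes all trigonometric polynomials of degree at most $p$, and $\int_{-\pi}^\pi|\mathsf V|\le3$. Bernstein's inequality states that $\|f'\|_{L^1}\le m\|f\|_{L^1}$ for trigonometric polynomials of degree at most $m$. It gives $\int_{-\pi}^\pi|\mathsf V'|\le6p$.

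**Schoenberg's theorem** [13]. If all minors of a real matrix $\mathsf A$ are non-negative, then $\mathsf Ac$ has at most as many sign changes as $c$, for every real vector $c$. Zero entries are disregarded in this count.

The next lemma combines this theorem with that of Karlin and McGregor [8]. We include a proof because we assume no Feller property.

**Lemma 7.1.** *Let $X$ be a diffusion, and let $g$ be bounded and continuous with at most $m$ sign changes. Then for any $x_0<\dots<x_p$, the sequence $\mathbb E[g(X_t)\mid X_0=x_i]$ has at most $m$ sign changes.*

*Proof.* Write $g=\pm\sum_{j=0}^m(-1)^jg_j$, where each $g_j\ge0$ vanishes outside an interval $D_j$, and the $D_j$ are disjoint and in increasing order. Put

$$y_j(s,x)=\mathbb E[g_j(X_t)\mid X_s=x].$$

By Schoenberg's theorem, it suffices to show that all minors of $(y_j(0,x_i))_{i,j}$ are non-negative. Fix such a minor, and let $i$ and $j$ range over its rows and columns.

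Let $X^i$ be independent copies of the diffusion, started at $x_i$. The process $y_j(s,X^i_s)$ is optional. By the strong Markov property, it agrees at every stopping time with the càdlàg martingale $\mathbb E[g_j(X^i_t)\mid\mathcal F^i_s]$. By the optional section theorem, the two are indistinguishable. Independence now shows that

$$\mathsf M_s=\det\big(y_j(s,X^i_s)\big)_{i,j},\qquad0\le s\le t,$$

is a bounded càdlàg martingale.

Let $\tau$ be the first time at which two of the copies meet. If $\tau\le t$, two rows coincide at time $\tau$, so $\mathsf M_\tau=0$. If $\tau>t$, the points $X^i_t$ are still in increasing order. Then only the identity permutation can contribute to $\mathsf M_t=\det(g_j(X^i_t))$, so $\mathsf M_t\ge0$. Optional stopping gives $\mathsf M_0=\mathbb E\mathsf M_{\tau\wedge t}\ge0$. □
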